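# Segmented Over-the-Air Aggregation at High SNR: Exact Latency of Disjoint Groups and the Gain from Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**—Segmented over-the-air (SegOTA) federated learning splits $K$ devices into $S$ groups, each sending one model segment to an $N$-antenna server. This nominally cuts the uplink latency to $1/S$ of that of full-model transmission. We ask how much of this gain any code, linear or not, can keep when $K>N$ and the aggregation error must decay as $1/\mathrm{SNR}$. Our results assume exact channel knowledge and hold for almost every channel as the SNR grows. We determine the optimal latency of every disjoint grouping. For $K\ge NS$ it is $1/S+(1-1/S)/N$, whichever grouping is used. We then let the groups overlap, keeping the load per device and averaging each parameter over $K/S$ devices. For $N\ge2$ this achieves latency at most $1/S+(1-1/S)^2/N$, and for $N=2$ we find the exact optimum over all such assignments. Our code lets the server reconstruct what it would have received over an entire algebraic curve of other channels.

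## I. Introduction

Over-the-air (OTA) aggregation lets a base station (BS) average the local models of many devices at once. Its latency still grows with the model size. Zhang, Dong, Liang, Afana, and Ahmed [1] proposed SegOTA, in which $S$ disjoint groups of devices send $S$ different segments simultaneously. They control the interference between segments by device grouping and linear beamforming. They give an upper bound on the learning error, but no limit on what other designs could achieve.

We study this limit at high signal-to-noise ratio (SNR). Following the accuracy criterion of Dong, Sun, and Jafar [2], we require a mean-squared error (MSE) of order $1/\mathrm{SNR}$, which full-model OTA attains. With groups of $m$ devices, zero forcing (ZF) meets this requirement for only $\lceil N/m\rceil$ groups at a time. It therefore gives no speedup once $m\ge N$.

Structured codes can do more. Compute-and-forward [3] recovers sums of codewords, and Niesen and Whiting [4] combined it with interference alignment [5], [6]. Sun [7] studies generic distributed linear computation over finite fields.

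The closest results concern the downlink. Gou, Jafar, and Wang [8] and Maddah-Ali [9] showed that multicasting to $S$ disjoint groups has $NS/(N+S-1)$ degrees of freedom when every group has at least $N$ users. Our uplink speedup for $K\ge NS$ is the same number. Multicasting to all $m$-subsets of $K$ users arises in coded caching. In our units, with $S=K/m$, ZF gives latency $m/\min\{K,N+m-1\}$ [10], and alignment gives $1/S+(1-1/S)/N$ [11]. Xu, Tao, and Liu [12] combine the two techniques. These downlink results do not bound nonlinear codes for uplink aggregation.

Our contributions, for almost every channel and with exact channel knowledge, are as follows.

- We construct a code for any assignment of parameters to devices. Its overhead is controlled by how strongly a polynomial can vanish on the channels that permit ZF. We also prove a lower bound that applies to all codes.
- We determine the optimal latency of every disjoint grouping. It depends on the grouping only through the group sizes. For equal groups with $N(K-N)\ge K^2/S$, it is $1/S+1/N-1/K$.
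- We show that overlapping groups beat every disjoint grouping when $N,S\ge2$ and $K\ge NS$ is a multiple of $S$. For $N=2$ we find the best assignment exactly. For $N\ge3$ our bounds on the best assignment leave a gap.

## II. System Model

We consider one uplink round with $K$ single-antenna devices and a BS with $N<K$ antennas. The channel matrix $\mathbf H\in\mathbb C^{N\times K}$ is constant during the round and known to all. In each channel use the BS receives
$$\mathbf y=\mathbf H\mathbf x+\mathbf u,\qquad \mathbf u\sim\mathcal{CN}(\mathbf 0,\mathbf I).$$

An *assignment* splits the $D$ model parameters into finitely many segments. Segment $i$ holds a rational fraction $d_i>0$ of the parameters and is sent by a set $\mathcal K_i$ of $K_i\ge1$ devices. We merge segments that have the same set. Every device sends a fraction $1/S$ of its model:
$$\sum_{i:\,k\in\mathcal K_i}d_i=\frac1S,\qquad k=1,\dots,K.$$
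SegOTA uses a *disjoint grouping*, in which $S$ sets partition the devices and each $d_i=1/S$.

The local parameters lie in $[0,1]$. For each segment $i$, the BS wants the average of the local segments over $\mathcal K_i$, with fixed positive weights. Thus every device must be heard, whereas in [1] the weights vary with the beamformers and the data.

A *code* maps each device's parameters to $n$ channel inputs of total energy at most $nP$. It also maps the received signals to an estimate of the $D$ averages. These maps are arbitrary. Let $\varepsilon$ be the MSE per parameter, maximized over the local models.

Full-model OTA takes $D/2$ channel uses, so we define the *latency* of a code as $2n/D$. The *optimal latency* $\ell^\star$ of an assignment is the infimum of $2n/D$ over all $(n,D)$ that admit codes with $\varepsilon=O(1/P)$ as $P\to\infty$. The speedup is $1/\ell^\star$.

We call $\mathbf H$ *generic* if its entries are algebraically independent over $\mathbb Q$. This holds for almost every $\mathbf H$. We write $\mathcal R\subset\mathbb C^K$ for the row space of $\mathbf H$, and $\mathbb C^B$ for the vectors supported on a device set $B$.

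## III. Aggregation over Virtual Channels

We first describe the idea for $N=2$ and $K=4$, with one segment for each pair of devices. Write $\mathbf H=\mathbf G(z_0)$ for a random line $\mathbf G(z)=\mathbf G_0+z\mathbf G_1$. Each device sends the value at $z_0$ of a polynomial with six coefficients. Each antenna then receives the value of a polynomial with seven coefficients.

If the coefficients come from suitable discrete sets, that one value determines the polynomial. The BS then knows what it would have received over every channel $\mathbf G(z)$. Each pair of columns of $\mathbf G(z)$ is parallel at two values of $z$, and there ZF isolates the other pair. The BS obtains twelve sums from seven signal dimensions, so the latency is $7/12$.

In general, we replace the line by a curve.

### A. Curves of Channels

A matrix $\mathbf G$ *isolates* a device set $B$ if $\mathbf w^{\mathsf T}\mathbf G$ has support exactly $B$ for some $\mathbf w$. If $K_i>K-N$, every matrix with nonzero maximal minors isolates $\mathcal K_i$.

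Otherwise we call segment $i$ *overloaded*. Let $Z_i$ be the irreducible variety of matrices whose columns outside $\mathcal K_i$ have rank below $N$. A general point of $Z_i$ isolates $\mathcal K_i$.

For a nonconstant polynomial $f$ on $\mathbb C^{N\times K}$, let $\mu_i(f)$ be its least order of vanishing at a point of $Z_i$. Set $\mu_i(f)=0$ if segment $i$ is not overloaded. Define
$$\omega\triangleq\sup_f\frac{\sum_i d_i\,\mu_i(f)}{\deg f}\in[0,1].\tag{1}$$

For a divisor $\Delta$ on a curve, $\mathcal L(\Delta)$ denotes the space of rational functions $v$ with $\operatorname{div}v+\Delta\ge0$, together with $0$.

**Lemma 1** (Existence of curves). For every rational $r>\omega$, there are an integer $b\ge1$ and a smooth connected projective curve $\Gamma$ with the following data:

1. an effective divisor $\Delta$ of degree $rb$;
2. an $N\times K$ matrix $\mathbf G$ whose entries lie in $\mathcal L(\Delta)$ and are algebraically independent over $\mathbb Q$;
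3. disjoint sets $\Pi_i\subset\Gamma\setminus\operatorname{supp}\Delta$ with $|\Pi_i|=d_ib$, such that $\mathbf G(p)$ isolates $\mathcal K_i$ for all $p\in\Pi_i$.

*Proof:* See Appendix A. The lemma is a form of the duality between effective divisors and movable curves [13]. ∎

The next lemma lets us transmit functions on $\Gamma$ as complex numbers.

**Lemma 2** (Embedding). Let $\mathbb L$ be a finitely generated extension of $\mathbb Q$ containing the algebraically independent entries of $\mathbf G$. For almost every $\mathbf H$, there is a field embedding $\varphi:\mathbb L\to\mathbb C$ with $\varphi(\mathbf G)=\mathbf H$ and the following property. For any finite list $f_j\in\mathbb L$ that is linearly independent over $\mathbb Q$, there are $\kappa,c>0$ such that
$$\Big|\sum_jq_j\varphi(f_j)\Big|\ge\kappa\|\mathbf q\|^{-c}\tag{2}$$
for all nonzero integer vectors $\mathbf q$.

*Proof:* See Appendix B. ∎

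### B. Transmission and Reception

**Proposition 1.** For every assignment and almost every $\mathbf H$, we have $\ell^\star\le 1/S+\omega$.

*Proof:* Fix a rational $r>\omega$ and take the curve of Lemma 1. Let $g$ be its genus and $\mathbf g_k$ the $k$-th column of $\mathbf G$. For $p\in\Pi_i$, let $\mathbf w_p$ be a beamformer that isolates $\mathcal K_i$ in $\mathbf G(p)$.

*i) Precoding.* Let $\Delta_k$ be the sum of the $b/S$ points in the sets $\Pi_i$ with $k\in\mathcal K_i$. Choose a divisor $\Delta_0$ of degree $b/S+g-1$, in a general divisor class and supported away from all $\Pi_i$.

Each $\Delta_0-\Delta_k$ is then a general class of degree $g-1$, so it has $h^0=h^1=0$. By Riemann–Roch, functions in $\mathcal L(\Delta_0)$ take arbitrary values on $\Delta_k$, and
$$\tau\triangleq\dim\mathcal L(\Delta_0+\Delta)=b/S+rb.$$

For each $p\in\Delta_k$, choose $v_{k,p}\in\mathcal L(\Delta_0)$ that vanishes on the rest of $\Delta_k$ and satisfies $\mathbf w_p^{\mathsf T}\mathbf g_k(p)\,v_{k,p}(p)=1$. Given scalars $a_{k,p}$, put
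$$X_k=\sum_{p\in\Delta_k}a_{k,p}v_{k,p},\qquad \mathbf Y=\sum_k\mathbf g_kX_k.$$
The entries of $\mathbf Y$ lie in $\mathcal L(\Delta_0+\Delta)$, and
$$\mathbf w_p^{\mathsf T}\mathbf Y(p)=\sum_{k\in\mathcal K_i}a_{k,p},\qquad p\in\Pi_i.\tag{3}$$

*ii) Alignment.* This step uses monomials as in [5], [6]. Fix a basis $e_1,\dots,e_\tau$ of $\mathcal L(\Delta_0+\Delta)$. Let $\Theta\subset\mathbb C$ be the finite set of coordinates, in this basis, of the entries of all $\mathbf g_kv_{k,p}$.

Let $W_j$ be the $\mathbb Q$-span of the monomials of degree at most $j$ in the elements of $\Theta$. Its dimension grows at most polynomially in $j$. Hence, for any $\eta>0$, some $j$ has $\dim W_{j+1}\le(1+\eta)\dim W_j$. Let $\mathcal B$ and $\mathcal B^+$ be bases of $W_j$ and $W_{j+1}$.

We take each $a_{k,p}$ to be a combination of the elements of $\mathcal B$ with digits in $\{0,\dots,Q-1\}$. Each entry of $\mathbf Y$ is then a combination of the products $\beta e_l$, with $\beta\in\mathcal B^+$ and $l\le\tau$. These products are linearly independent over $\mathbb Q$. Up to a fixed denominator, the coefficients are integers of size $O(Q)$.

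*iii) Modulation.* Apply Lemma 2 to the field generated by $\Theta$, the entries of $\mathbf G$, and all $e_l$ and $v_{k,p}$. Let $\kappa,c$ be the constants for the list $(\beta e_l)$.

We superpose $J$ copies of the construction, each with its own digits. Draw $\lambda_1,\dots,\lambda_J$ independently and uniformly from the unit disc. Device $k$ sends
$$x_k=\alpha\sum_{s=1}^J\lambda_s\,\varphi\big(X_k^{(s)}\big).$$
Since $\varphi(\mathbf G)=\mathbf H$, the noiseless output is $\alpha\sum_s\lambda_s\varphi(\mathbf Y^{(s)})$. At each antenna, this is a scaled integer combination of the $L=J\tau|\mathcal B^+|$ numbers $\lambda_s\varphi(\beta e_l)$.

Consider such a combination with coefficient vector $\mathbf q\ne\mathbf 0$. By (2), some $\lambda_s$ is multiplied by a number of modulus at least $\kappa\|\mathbf q\|^{-c}$. The combination therefore has modulus below $\kappa\|\mathbf q\|^{-c-(L+1)/2}$ with probability at most $\|\mathbf q\|^{-L-1}$, and it is almost surely nonzero. These probabilities are summable over $\mathbb Z^L\setminus\{\mathbf 0\}$. By Borel–Cantelli, we can fix the $\lambda_s$ so that every such combination has modulus $\Omega(\|\mathbf q\|^{-c-(L+1)/2})$.

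Set $\alpha=Q^{c+(L+3)/2}$. The minimum distance at each antenna is then $\Omega(Q)$, and the transmit power is $O(Q^{L+2c+5})$. We may thus take $Q$ of order $P^{1/(L+2c+5)}$.

*iv) Decoding.* The BS recovers all $\mathbf Y^{(s)}$, except with probability $e^{-\Omega(Q^2)}$. By (3) and the independence of $\mathcal B$, one channel use delivers $J|\mathcal B|d_ib$ exact digit sums for segment $i$.

Take $D=J|\mathcal B|b$ and $n=\lceil(L+2c+5)/2\rceil$. Each device writes each weighted parameter with $n$ digits in base $Q$, and sends one digit position per channel use. The BS recombines the digit sums and clips the result to $[0,1]$. This gives
$$\varepsilon=O(Q^{-2n})+e^{-\Omega(Q^2)}=O(1/P).$$
The constant $c$ does not depend on $J$, so
$$\lim_{J\to\infty}\frac{2n}{D}=\frac{\tau|\mathcal B^+|}{b|\mathcal B|}\le(1+\eta)\Big(\frac1S+r\Big).$$
Letting $\eta\downarrow0$ and $r\downarrow\omega$ along sequences completes the proof. ∎

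## IV. Optimal Latency Analysis

### A. A Lower Bound for All Codes

A *packing* is a family of weights $c_B\ge0$ on nonempty device sets such that
$$\sum_Bc_B\dim U_B\le\dim\Big(\mathcal R+\sum_BU_B\Big)-N\tag{4}$$
for all subspaces $U_B\subset\mathbb C^B$. The right side counts the extra linear measurements that the BS would need to compute every functional in the spaces $U_B$. Let
$$d(B)\triangleq\sum_{i:\,\mathcal K_i\subset B}d_i.$$

We use the entropy form of the Brascamp–Lieb inequality [14], [15]. Let $\pi_B$ be surjective linear maps on a finite-dimensional real space $V$. Suppose that $\dim U\le\sum_Bc_B\dim\pi_BU$ for all subspaces $U$, with equality for $U=V$. Then there is a constant $C$ such that
$$h(\xi)\le\sum_Bc_B\,h(\pi_B\xi)+C\tag{5}$$
for every random vector $\xi\in V$ with bounded density and finite second moment.

**Proposition 2.** Let $\mathbf H$ be generic and let $(c_B)$ be a packing. Every code satisfies
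$$\Big(\frac NS+\sum_Bc_Bd(B)\Big)\frac D2\log\frac1\varepsilon\le nN\log(1+P)+O(n+D),\tag{6}$$
where the implied constant does not depend on $n$, $D$, $P$, or the code. In particular,
$$\ell^\star\ge\frac1S+\frac1N\sum_Bc_Bd(B).$$

*Proof:* *i) Completing the packing.* Let $E_B$ be the image of $\mathbb C^B$ in $\mathbb C^K/\mathcal R$. By (4), $\dim E_B=|B|$ whenever $c_B>0$, and
$$\sum_Bc_B\dim(T\cap E_B)\le\dim T\tag{7}$$
for all subspaces $T$ of $\mathbb C^K/\mathcal R$. Call $T$ tight if equality holds. The left side is supermodular in $T$, so there is a largest tight subspace.

If this subspace is proper, it misses some line $E_{\{k\}}$. Raise $c_{\{k\}}$ until a subspace containing that line becomes tight. This preserves (7), enlarges the largest tight subspace, and does not decrease $\sum_Bc_Bd(B)$. Repeating, we may assume that $\sum_Bc_B|B|=K-N$.

Taking $T=E_{\{k\}}$ in (7) now gives
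$$\gamma_k\triangleq1-\sum_{B\ni k}c_B\ge0,\qquad\sum_k\gamma_k=N.\tag{8}$$

Let $V=\ker\mathbf H$, which is dual to $\mathbb C^K/\mathcal R$. Let $\pi_B$ be the projection of $V$ onto the coordinates in $B$. For a complex subspace $U\subset V$ with annihilator $T$, and $c_B>0$, we have
$$\dim\pi_BU=|B|-\dim(T\cap E_B).$$
So (7) gives the hypothesis of (5) for complex subspaces.

The hypothesis extends to real subspaces $U$. The function $\sum_Bc_B\dim_{\mathbb R}\pi_BU-\dim_{\mathbb R}U$ is submodular and takes the same value at $U$ and $\sqrt{-1}\,U$. It is nonnegative at their sum and their intersection, which are complex. Hence it is nonnegative at $U$.

*ii) Information in the inputs.* Let all local parameters be independent and uniform on $[0,1]$, and put $R=(D/2)\log(1/\varepsilon)$. Add independent $\mathcal{CN}(0,\sigma^2)$ noise to every channel input, where $\sigma^2\mathbf H\mathbf H^{\mathsf H}\preceq\mathbf I$. Call the resulting sequences $\tilde x_k$, and put $\tilde{\mathbf y}=\mathbf H\tilde{\mathbf x}$. The true output can be simulated from $\tilde{\mathbf y}$. Below, $\lesssim$ and $\gtrsim$ hide terms $O(n+D)$.

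Given $\tilde x_k$ and the parameters and noise of all other devices, the decoder estimates the $D/S$ parameters of device $k$ with total MSE $O(D\varepsilon)$. The side information is independent of these parameters and $\tilde x_k$. The Gaussian maximum-entropy bound therefore gives
$$h(\tilde x_k)\gtrsim R/S.\tag{9}$$

Likewise, the averages of the segments with $\mathcal K_i\subset B$ form a vector of dimension $d(B)D$ and entropy at least $-O(D)$. This vector is estimated from $\tilde{\mathbf y}$, and it is independent of $\tilde{\mathbf y}$ given $\tilde{\mathbf x}_B$. Hence
$$I(\tilde{\mathbf x}_B;\tilde{\mathbf y})\gtrsim d(B)R.\tag{10}$$

*iii) Combining the bounds.* Given $\tilde{\mathbf y}$, the noisy input in each channel use lies in a known translate of $V$. Apply (5) to its component in $V$, conditioning also on the earlier noisy inputs. The chain rule and the fact that conditioning reduces entropy give
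$$\sum_kh(\tilde x_k)-h(\tilde{\mathbf y})\lesssim\sum_Bc_B\,h(\tilde{\mathbf x}_B\mid\tilde{\mathbf y}).$$
Since the $\tilde x_k$ are independent, this is
$$\sum_k\gamma_kh(\tilde x_k)+\sum_Bc_BI(\tilde{\mathbf x}_B;\tilde{\mathbf y})\lesssim h(\tilde{\mathbf y})\lesssim nN\log(1+P).$$
Substituting (8)–(10) yields (6). ∎

### B. Disjoint Groups

For a disjoint grouping, let $\nu$ be the largest total weight of a packing supported on $\mathcal K_1,\dots,\mathcal K_S$. This is a linear program with finitely many distinct constraints.

The existence of subspaces with prescribed dimensions in (4) is a constructible condition on $\mathbf H$, defined over $\mathbb Q$. It thus holds for all generic $\mathbf H$ or for none. So, for generic $\mathbf H$, the value $\nu$ depends only on $N$ and the group sizes.

**Lemma 3** (Bounding $\omega$ for disjoint groups). For every disjoint grouping, $\omega\le\nu/(NS)$.

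**Lemma 4** (Evaluating $\nu$). For every disjoint grouping,
$$\lfloor S(1-N/K)\rfloor\le\nu\le S-1.$$
If the groups have equal size and $N(K-N)\ge K^2/S$, then $\nu=S(1-N/K)$.

*Proof of Lemmas 3 and 4:* See Appendix C. ∎

**Theorem 1.** Let $K>N$. For almost every $\mathbf H$ and every disjoint grouping,
$$\ell^\star=\frac1S+\frac{\nu}{NS}.$$
In particular:

- If $K\ge NS$, then $\ell^\star=\dfrac1S+\dfrac1N\Big(1-\dfrac1S\Big)$ for every grouping.
- If the groups have equal size and $N(K-N)\ge K^2/S$, then $\ell^\star=\dfrac1S+\dfrac1N-\dfrac1K$.

*Proof:* Proposition 1 and Lemma 3 give the upper bound. Proposition 2 with $d(\mathcal K_i)=1/S$ gives the lower bound. Lemma 4 gives the two special cases. ∎

There are finitely many groupings, so the theorem also covers groupings chosen after observing $\mathbf H$, such as the spherical $k$-means rule of [1]. Moreover, (6) shows that any code with the nominal latency $1/S$ has
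$$\varepsilon=\Omega\big(P^{-N/(N+\nu)}\big).\tag{11}$$

### C. Overlapping Groups

Now let $K=Sm$. We optimize over all assignments in which every parameter is averaged over $m$ devices, as in SegOTA with equal groups. Let $\ell_{\rm opt}$ be the infimum of $\ell^\star$ over these assignments.

The *complete assignment* has one segment for each $m$-subset of the devices, and all its segments have equal size. We use the convention $\binom ab=0$ for $a<b$.

**Lemma 5** (Bounding $\omega$ for the complete assignment). If $N\ge2$, the complete assignment satisfies
$$\omega\le\frac1N\binom{K-N-m+2}{2}\Big/\binom{K-N+2}{2}.$$

For $N=2$, the induction below is analogous to the one Keel and McKernan [16] use for symmetric divisors on the moduli space of points on a line.

*Proof:* If $m>K-N$, then $\omega=0$. Assume $m\le K-N$ and fix $f$. For a device set $A$ with $|A|\ge N$, let $Y_A$ be the variety on which the columns in $A$ have rank below $N$. Let $\mu_A$ be the least order of vanishing of $f$ on $Y_A$. Let $\bar\mu_j$ be the average of $\mu_A$ over all $A$ of size $j$. The numerator in (1) is $\bar\mu_{K-m}$.

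First consider $\mathbf G(z)=\operatorname{diag}(z-1,\dots,z-N)\,\mathbf G_0$, with $\mathbf G_0$ chosen so that $f(\mathbf G(0))\ne0$. This line meets $Y_{\{1,\dots,K\}}$ at $N$ values of $z$. Hence
$$\bar\mu_K\le\deg f/N.\tag{12}$$

Next let $|A|=N+a$ with $a\ge1$. Take a general point $\mathbf G_0$ of $Y_A$, and add a vector $\mathbf v\in\mathbb C^A$ to its last row. Let $\mathcal R'$ be the span of the first $N-1$ rows of $\mathbf G_0$, restricted to $A$. These perturbations identify the normal space of $Y_A$ at $\mathbf G_0$ with $\mathbb C^A/\mathcal R'$, which has dimension $a+1$. The lowest-order term of $f$ in $\mathbf v$ is therefore a nonzero form $f_0$ of degree $\mu_A$ on this quotient.

If $\mathbf v$ is a multiple of the $k$-th unit vector, the perturbed matrix lies in $Y_{A\setminus\{k\}}$. Thus $f_0$ vanishes to order at least $\mu_{A\setminus\{k\}}$ at the corresponding point $p_k\in\mathbb P^a$. The points $p_k$ are in linearly general position, because the rows spanning $\mathcal R'$ have nonzero maximal minors.

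Since $N\ge2$, we can choose $a+2$ of these points. Add a general point at which $f_0\ne0$. A rational normal curve of degree $a$ passes through any $a+3$ points of $\mathbb P^a$ in linearly general position. Counting the zeros of $f_0$ on this curve gives
$$\sum_{k\ \text{chosen}}\mu_{A\setminus\{k\}}\le a\,\mu_A.$$
Averaging over $A$ and the chosen points yields $\bar\mu_{N+a-1}\le\frac a{a+2}\bar\mu_{N+a}$. Together with (12),
$$\bar\mu_{K-m}\le\frac{\deg f}N\prod_{a=K-N-m+1}^{K-N}\frac a{a+2}.$$
The product telescopes to the stated ratio. ∎

**Theorem 2.** Let $K=Sm>N\ge2$. For almost every $\mathbf H$,
$$\frac1S+\frac{\binom{K-m}{N}}{N\binom KN}\ \le\ \ell_{\rm opt}\ \le\ \frac1S+\frac{\binom{K-N-m+2}{2}}{N\binom{K-N+2}{2}}\ \le\ \frac1S+\frac1N\Big(1-\frac1S\Big)^2 .$$
For $N=2$, the complete assignment is optimal, and
$$\ell_{\rm opt}=\frac1S+\frac{(K-m)(K-m-1)}{2K(K-1)}.$$
For $S\ge2$ and $K\ge NS$, the complete assignment has strictly smaller optimal latency than every disjoint grouping.

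*Proof:* Let $B$ be a set of $K-N$ devices. Then $\mathcal R\cap\mathbb C^B=0$, so the single weight $c_B=1$ is a packing. For any of the assignments considered, the average of $d(B)$ over all such $B$ is $\binom{K-m}N/\binom KN$. Proposition 2 gives the first inequality.

Proposition 1 and Lemma 5 give the second. If its binomial ratio is nonzero, that ratio equals
$$\Big(1-\frac m{K-N+1}\Big)\Big(1-\frac m{K-N+2}\Big)\le\Big(1-\frac mK\Big)^2,$$
which gives the third. The first two bounds coincide for $N=2$. The last claim follows by comparison with Theorem 1. ∎

## V. Numerical Results

The table evaluates our formulas for the high-SNR speedup over full-model OTA. The ZF column is $\min\{S,\lceil N/m\rceil\}$, obtained by time sharing among equal disjoint groups.

| $(N,K,S)$ | Nominal | ZF | Best code, equal disjoint groups | Best code and assignment |
|---|---|---|---|---|
| $(2,4,2)$ | 2 | 1 | 1.33 | 1.71 |
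| $(2,50,2)$ | 2 | 1 | 1.33 | 1.61 |
| $(4,100,4)$ | 4 | 1 | 2.29 | between 2.57 and 3.06 |
| $(32,50,10)$ | 10 | 7 | 8.99 | between 8.98 and 9.99 |

The last row uses the overloaded setup of [1]. With equal groups, the optimal speedup there is exactly $800/89$. By (11), keeping the nominal speedup of 10 forces the MSE to be $\Omega(P^{-80/89})$. This does not contradict the experiments in [1], which measure test accuracy at a fixed SNR.

## VI. Conclusion

We determined the optimal high-SNR latency of segmented OTA aggregation for every disjoint grouping and almost every channel. We also showed that, under heavy load, overlapping groups lower the latency without changing the load per device or the number of devices per parameter. For two antennas, the complete assignment is optimal.

Two limitations remain. The best assignment for $N\ge3$ is open. Our code also needs exact channel knowledge and a very large SNR, so it establishes a limit and is not a practical design.

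## Appendix A: Proof of Lemma 1

We use the following facts from [17, Thms. A and B] and [18]. Let $X$ be a smooth complex projective variety of dimension $u$. The volume function on real divisor classes is continuous and homogeneous of degree $u$. It is positive exactly on the open cone of big classes, and it is continuously differentiable there.

For a big integral divisor $L$, let $M_j$ be the base-point-free part of $|jL|$ on a smooth resolution of its base ideal. Then:

- **(F1)** For a nef class $A$, $\ \partial_A\mathrm{vol}(L)\ge u\,(M_j^{u-1}\cdot A)/j^{u-1}$.
- **(F2)** Let $E$ be a prime divisor with strict transform $\tilde E$. If $\partial_E\mathrm{vol}(L)>0$, then this derivative is the limit of $u\,(M_j^{u-1}\cdot\tilde E)/j^{u-1}$ along $j=1!,2!,\dots$

Put $u=NK\ge2$ and view $\mathbb C^{N\times K}$ inside $\mathbb P^u$. Blow up the $Z_i$ and take a common resolution $X\to\mathbb P^u$. For each overloaded $i$, it has a prime divisor $E_i$ that dominates $Z_i$ and satisfies $\operatorname{ord}_{E_i}f=\mu_i(f)$. These divisors are distinct. Let $A$ be the pullback of the hyperplane class.

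For integers $a,\mu_i\ge0$, the sections of $aA-\sum_i\mu_iE_i$ are the polynomials of degree at most $a$ with $\mu_i(f)\ge\mu_i$. By (1) and rational approximation, every big class of this form with real $\mu_i\ge0$ has $\sum_id_i\mu_i\le\omega a$.

Choose $r_0\in(\omega,r)$ and consider
$$L(\boldsymbol\mu)=\frac{1+\sum_id_i\mu_i}{r_0}\,A-\sum_i\mu_iE_i,\qquad\boldsymbol\mu\ge\mathbf 0.$$
The class $L(\mathbf 0)$ is big. Since $r_0>\omega$, the class $L(\boldsymbol\mu)$ is big only for bounded $\boldsymbol\mu$. So the volume attains its maximum over this family at a big class $L$. Increasing $\mu_i$ cannot increase the volume, and hence
$$\partial_{E_i}\mathrm{vol}(L)\ge\frac{d_i}{r_0}\,\partial_A\mathrm{vol}(L).$$

The right side is positive. Indeed, $A-\delta L$ is big for small $\delta>0$, so $\mathrm{vol}(L+sA)\ge(1+\delta s)^u\mathrm{vol}(L)$ for $s>0$.

Replacing $r_0$ by $r$ makes the inequalities strict. They then also hold at a nearby rational class, and by scaling at an integral one. By (F1) and (F2), some big base-point-free divisor $M=M_j$ satisfies
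$$M^{u-1}\cdot\tilde E_i\ge\frac{d_i}r\,M^{u-1}\cdot A>0$$
for all overloaded $i$. Replace $M$ by a multiple so that $b=(M^{u-1}\cdot A)/r$ and all $d_ib$ are positive integers.

Let $\Gamma$ be the intersection of $u-1$ very general members of $|M|$. By Bertini's theorem, it is a smooth connected curve that meets each $\tilde E_i$ transversally and avoids any prescribed subset of codimension two. It thus has at least $d_ib$ points that lie on $\tilde E_i$, lie on no other $\tilde E_{i'}$, and map to matrices isolating $\mathcal K_i$. Choose $\Pi_i$ among them.

Let $\mathbf G$ be the map from $\Gamma$ to matrix space, and let $\Delta$ be the pullback of the hyperplane at infinity. Then $\deg\Delta=rb$. A very general $\Gamma$ maps into none of the countably many hypersurfaces defined over $\mathbb Q$. So the entries of $\mathbf G$ are algebraically independent over $\mathbb Q$.

In particular, all but finitely many points of $\Gamma$ give matrices with nonzero maximal minors. We choose the sets $\Pi_i$ of the remaining segments among those points. ∎

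## Appendix B: Proof of Lemma 2

Extend the entries of $\mathbf G$ to a transcendence basis $\boldsymbol\xi=(\xi_1,\dots,\xi_v)$ of $\mathbb L$. Fix a degree $t$ and a polydisc in $\mathbb C^v$.

For $0<\eta\le1$, a nonzero integer polynomial $p$ of degree at most $t$ satisfies $|p|\ge\eta^{tv}$ outside a subset of the polydisc of measure $O(\eta^2)$, uniformly in $p$. To see this, factor $p$ in its first variable and remove discs of radius $\eta$ around the roots. Then apply induction to the leading coefficient.

Take $\eta=\|p\|^{-n_t}$, where $\|p\|$ is the largest absolute coefficient and $n_t$ is the number of monomials of degree at most $t$. The exceptional measures are summable over $p$. By Borel–Cantelli, almost every $\mathbf z\in\mathbb C^v$ has the following property. For every $t$, there are $\kappa_t,c_t>0$ such that
$$|p(\mathbf z)|\ge\kappa_t\|p\|^{-c_t}\tag{13}$$
for all nonzero integer polynomials $p$ of degree at most $t$.

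By Fubini's theorem, almost every $\mathbf H$ extends to such a point $\mathbf z$. Let $\varphi$ be any of the $e=[\mathbb L:\mathbb Q(\boldsymbol\xi)]$ embeddings that send $\boldsymbol\xi$ to $\mathbf z$.

Consider the norm of $\sum_jq_jf_j$ over $\mathbb Q(\boldsymbol\xi)$. After clearing a fixed denominator, it is a nonzero integer polynomial in $\boldsymbol\xi$ with bounded degree and coefficients $O(\|\mathbf q\|^e)$. The value of the norm at $\mathbf z$ is the product of the images of $\sum_jq_jf_j$ under the $e$ embeddings. Each image is $O(\|\mathbf q\|)$, so (13) implies (2). ∎

## Appendix C: Proofs of Lemmas 3 and 4

Let $\mathbf H$ be generic, and let $U_i\subset\mathbb C^{\mathcal K_i}$ have dimension $s_i$. For a set $I$ of groups, put
$$\sigma_I=\sum_{i\in I}s_i,\qquad t_I=\dim\Big(\mathcal R+\sum_{i\in I}U_i\Big)-N,\qquad n_I=\sigma_I-t_I.$$
Thus $n_I=\dim(\mathcal R\cap\sum_{i\in I}U_i)$. We write $\sigma$ and $t$ when $I$ contains all groups.

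For fixed $U_i$, an intersection of dimension $n_I$ is a condition of codimension $n_I(K-N-t_I)$ on $\mathcal R$ in the Grassmannian. The spaces $U_i$, $i\in I$, vary in a family of dimension $\sum_{i\in I}s_i(K_i-s_i)$. Since $\mathbf H$ is generic,
$$n_I(K-N-t_I)\le\sum_{i\in I}s_i(K_i-s_i).\tag{14}$$

### Proof of Lemma 4

Let $U_i$ be spanned by the restriction of the first row of $\mathbf H$ to $\mathcal K_i$. Then every $s_i=1$ and $t\le S-1$, so $\nu\le S-1$.

The $\lfloor S(1-N/K)\rfloor$ smallest groups contain at most $K-N$ devices in total. No nonzero vector of $\mathcal R$ is supported on these devices. So unit weights on these groups form a packing.

For equal groups, the choice $U_i=\mathbb C^{\mathcal K_i}$ gives $\nu\le S(1-N/K)$. Suppose that the weights $1-N/K$ violate (4). Then some subspaces have $\sigma=xK$ and $t<x(K-N)$, with $0<x\le1$. It follows that
$$(\sigma-t)(K-N-t)>x(1-x)N(K-N)\ge x(1-x)\frac{K^2}S\ge\sum_is_i\Big(\frac KS-s_i\Big),$$
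where the last step uses concavity. This contradicts (14). ∎

### Proof of Lemma 3

Fix $f$ and choose a generic $\mathbf H$ with $f(\mathbf H)\ne0$. It suffices to show that the weights $N\mu_i(f)/\deg f$ form a packing, that is,
$$N\sum_is_i\,\mu_i(f)\le t\deg f.\tag{15}$$
We may set $U_i=0$ for the groups that are not overloaded. Then $U_i\cap\mathcal R=0$ for all $i$, and we may assume $t\ge1$.

*i) A dimension bound.* We claim that, for every $I$,
$$n_It\le Nt_I,\quad\text{or equivalently}\quad t_I\ge\frac{t}{N+t}\,\sigma_I.\tag{16}$$
This is clear if $n_I=0$. Put $K_I=\sum_{i\in I}K_i$, and note that $t-t_I\le K-K_I$.

Suppose that $0<n_I\le t_I$. By genericity, $n_I\le N-(K-K_I)\le N-(t-t_I)$. Hence
$$n_It\le t_I(n_I+t-t_I)\le Nt_I.$$

Suppose instead that $n_I>t_I$. Using $s_i\le t_I$ in (14) gives
$$n_I(K-N-t_I)\le t_I(K_I-\sigma_I)\le t_I(K-t-n_I).$$
This rearranges to
$$n_It+(n_I-t_I)(K-N-t)\le Nt_I.$$
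Since $t\le K-N$, the claim follows.

*ii) A polynomial family of maps.* Let $W=\mathcal R+\sum_iU_i$, and write $W=U_0\oplus U_1\oplus\dots\oplus U_S$. Put $T=W/\mathcal R$, so that $\dim W=N+t$ and $\dim T=t$. Let $T_i$ be the image of $U_i$ in $T$ for $i\ge1$, and let $T_0=T$.

Consider the vector space of linear maps $\Phi(z):W\to T$ that are polynomial in $z$ of degree at most $N$ and send each $U_i$ into $T_i$. We claim that a general $\Phi$ has three properties:

- **(a)** Multiplication by $\Phi$ maps $W$-valued polynomials of degree below $t$ bijectively onto $T$-valued polynomials of degree below $N+t$.
- **(b)** $\Phi(0)$ is onto, and its kernel is the row space of a matrix at which $f\ne0$.
- **(c)** For $i\ge1$, the block $U_i\to T_i$ is singular at $Ns_i$ distinct values of $z$, and different blocks share no such value.

Each condition is Zariski open, so one example of each suffices. The quotient map gives (b), and suitable diagonal blocks give (c).

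For (a), take a basis $\mathbf b_1,\dots,\mathbf b_{N+t}$ of $W$ with each $\mathbf b_j$ in some $U_{i(j)}$. Choose general vectors $\phi_j\in T_{i(j)}$. By Rado's theorem in the form of [19], the subfamily indexed by a set $F$ has rank
$$\min_{F'\subset F}\Big(\dim\sum_{j\in F'}T_{i(j)}+|F\setminus F'|\Big).$$
By (16) and $T_0=T$, this rank is at least $t|F|/(N+t)$.

Edmonds' theorem [20] states that a family of vectors splits into $q$ independent sets if each subfamily has size at most $q$ times its rank. So $t$ copies of each $\phi_j$ split into $N+t$ independent sets, and by counting these are bases of $T$. Label them $1,\dots,N+t$, and let $\Lambda_j$ be the set of the $t$ labels whose bases contain $\phi_j$. Define
$$\Phi(z)\mathbf b_j=\phi_j\prod_{l\notin\Lambda_j}(z-l).$$

Suppose that $\Phi(z)\sum_jp_j(z)\mathbf b_j=0$ with all $\deg p_j<t$. Evaluating at $z=l$ shows that $p_j(l)=0$ for every $l\in\Lambda_j$. Hence each $p_j=0$. The two spaces in (a) have equal dimension, so (a) holds.

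*iii) Counting zeros.* Fix $\Phi$ with properties (a)–(c). A dimension count gives $N$ linearly independent polynomial solutions of $\Phi(z)\mathbf g(z)=0$ with degree at most $t$.

Their values are independent at every $\zeta\in\mathbb C$. Otherwise, dividing a combination by $z-\zeta$ would contradict (a). Property (a) also makes every $\Phi(\zeta)$ onto. These solutions are therefore the rows of a matrix $\mathbf G(z)$ whose row space is $\ker\Phi(z)$ for every $z$. By (b), a constant change of rows ensures that $f(\mathbf G(0))\ne0$.

At each of the $Ns_i$ values in (c), the row space contains a nonzero vector of $U_i$, so $\mathbf G(z)\in Z_i$. The nonzero polynomial $f(\mathbf G(z))$ vanishes there to order at least $\mu_i(f)$. Its degree is at most $t\deg f$, which proves (15). ∎
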